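# An Explicit Formula, to Within One Sample, for the Minimum in the Labeled Coupon Collector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Labeled Coupon Collector Problem (LCCP), a bijection between $n$ coupons and $n$ labels is recovered from unordered samples of size $k$. Tan, Bar-Lev, Gabrys, Yakhini and Siegel express the minimum number of samples by a formula when $n\ge\binom{k+1}{2}$ and by a search when $2k\le n<\binom{k+1}{2}$, and they ask for a closed form in the latter range. We give an explicit formula, in terms of Lambert's generalized binomial function, that is within one sample of the minimum for all $n\ge 2k$. At most two inequality checks then give the exact value, and one suffices when $n\ge4k$. We also locate the point where elementary formulas cease to exist. Let $c_0=24^{1/4}/5$. For $c>c_0$ and large $k$, the minimum on the range $n\ge ck^{5/4}$ is the ceiling of a maximum of expressions in real radicals. For $0<c<c_0$, no formula built from arithmetic operations, real exponentials, logarithms and case distinctions is even asymptotic to the minimum on that range.

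## 1. Introduction

The classical Coupon Collector Problem asks how many random draws are needed to see each of $n$ coupons. In the labeled version of Tan, Bar-Lev, Gabrys, Yakhini and Siegel [1], each coupon carries a distinct label. A sample reveals $k$ coupons and their $k$ labels, but not which label belongs to which coupon. The goal is to recover the whole correspondence. The least number of samples that can achieve this is denoted $a_{\rm I}(n,k)$ if the label set is known beforehand (Type-I), and $a_{\rm II}(n,k)$ otherwise (Type-II).

It is shown in [1] that $a_{\rm I}(n,k)$ is the minimum size of a separating system of $k$-subsets of an $n$-set, a problem that goes back to Rényi [2]. Katona [3] reduced it to a system of inequalities and proved an entropy lower bound and an upper bound. Wegener [4] improved the upper bound. Ahlswede [5] showed that the entropy bound is correct up to $o(\log n)$ when $k/n$ is fixed. Wiener, Hosszu and Tapolcai [6] simplified and strengthened Katona's reduction.

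The main theorem of [1] states that $a_{\rm I}(n+1,k)=a_{\rm II}(n,k)=\lceil 2n/(k+1)\rceil$ for $n\ge\binom{k+1}2$. In the *intermediate regime* $2k\le n<\binom{k+1}2$, it finds the minimum by searching a sequence of thresholds. Its authors leave two questions open: whether a closed form can replace this search, and whether there are tighter analytic bounds.

We address both questions. For $n\ge 2k$ we define an explicit real number $F=F(n,k)$ and prove, in Theorem 3.8, that
$$\lceil F\rceil\ \le\ a_{\rm I}(n,k)\ \le\ \left\lceil F+\frac{2k}{\max\{k,\,n-2k\}}\right\rceil .$$
This leaves at most three candidates, and at most two when $n\ge4k$. For each $k$, the lower bound is exact for all but $O(k\log^2k)$ of the roughly $k^2/2$ values of $n$ in the intermediate regime. To our knowledge, no earlier explicit estimate has bounded additive error for all $n$ and $k$.

**Example 1.1.** Let $n=10^7$ and $k=10^5$. The explicit bounds derived in [1] give $200\le a_{\rm I}\le347$, and the entropy bound gives $a_{\rm I}\ge288$. Here $F\approx336.12$ and $2k/(n-2k)<0.03$, so $a_{\rm I}=337$.

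For bounded $n/k$ and $n\to\infty$, we also give formulas whose error inside the ceiling tends to zero (Theorem 3.11). These sharpen Ahlswede's result. Finally, Theorem 4.2 shows that some non-elementary ingredient in $F$ is unavoidable, in the precise sense stated in the abstract.

Section 2 fixes notation and recalls Katona's reduction. Section 3 proves the formula and its asymptotic refinements. Section 4 determines the threshold for elementary formulas, and Section 5 lists open questions. Two estimates for binomial coefficients are proved in the Appendix.

## 2. Preliminaries

### 2.1. Problem Statement and Notations

The *draw matrix* of $m$ samples is the $m\times n$ binary matrix whose rows are their indicator vectors. By [1], $a_{\rm I}(n,k)$ is the least $m$ for which some such matrix has distinct columns and all rows of weight $k$. It is also proved there that
$$a_{\rm II}(n,k)=a_{\rm I}(n+1,k)\quad(n\ge2k),\qquad a_{\rm I}(n,k)=a_{\rm II}(n,k)=a_{\rm I}(n,n-k)\quad(k<n<2k).$$
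These identities transfer our results to both types and to all $n>k$. We therefore assume $n\ge2k$ throughout and write $a=a_{\rm I}(n,k)$.

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$, and put
$$p=\frac kn,\qquad q=\frac nk,\qquad z=\frac p{1-p},\qquad H=h(p),\qquad m_0=\frac{\ln n}{H}.$$
Thus $m_0$ is Katona's entropy bound. For $n>2k$, put
$$\varepsilon=\frac k{n-2k}=\frac1{q-2}=\frac z{1-z}.$$

We write $x_+=\max\{x,0\}$. The symbol $\binom yj$ denotes the usual polynomial in $y$, and is zero for $j<0$. The Hamming ball of radius $r$ about the origin of $\{0,1\}^m$ has size
$$V_r(m)=\sum_{j\le r}\binom mj=\sum_{i\ge0}\binom{m+1}{r-2i}.\tag{1}$$
For $s\ge0$, define the polynomials
$$T_s(x)=\sum_{j\le s}(s+1-j)\binom xj=\sum_{i\ge0}(i+1)\binom{x+2}{s-2i},\qquad g_s(x)=kx+T_s(x)-(s+1)n.\tag{2}$$
The second forms of $V_r$ and $T_s$ follow from Pascal's rule. Note that $T_s(m)=V_0(m)+\dots+V_s(m)$, so
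$$g_s(m)-g_{s-1}(m)=V_s(m)-n.\tag{3}$$
By (2), $g_s$ is strictly increasing and convex on $[s-3,\infty)$.

For $s\ge1$ and $\gamma>0$, let $u_s(\gamma)$ be the unique solution in $(0,1)$ of
$$u+\gamma u^s=1 .$$
This is the value at $-\gamma$ of Lambert's generalized binomial function $\mathcal B_s$, the analytic continuation of $\sum_{j\ge0}\frac1{sj+1}\binom{sj+1}{j}x^j$ [7, Section 5.4].

### 2.2. Connection to Separating Systems

Let $N(m)$ be the largest real $N$ for which some probability distribution on $\{0,1\}^m$ has mean weight at most $pm$ and all point masses at most $1/N$. Taking the expectation of $(r-\text{weight})_+$ under such a distribution gives
$$(r-pm)\,N(m)\le T_{r-1}(m)\qquad(r\ge1).\tag{4}$$

The next lemma restates Katona's reduction [3]; see also [1, 6]. It is not new, and we include the exchange argument for completeness.

**Lemma 2.1.** *For an integer $m\ge1$, the following are equivalent:*

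* *(a) $a\le m$;*
* *(b) $n\le N(m)$;*
* *(c) $g_s(m)\ge0$ for all $s\ge0$;*
* *(d) $\sum_{r\ge0}(n-V_r(m))_+\le km$.*

*Proof.* The uniform distribution on the columns of a draw matrix shows that (a) implies (b). By (4), (b) implies (c). Since $V_r(m)$ is nondecreasing in $r$, the sum in (d) equals $\sup_s[(s+1)n-T_s(m)]$. So (c) implies (d).

Assume (d). Then $n\le2^m$, and the sum is the total weight of the $n$ lightest vectors of $\{0,1\}^m$. Take these vectors as columns.

Suppose row $i$ is heavier than row $i'$ by at least $2$. More columns read $(1,0)$ than $(0,1)$ in these rows, so in some column we can replace $(1,0)$ by $(0,1)$ without creating a repeated column. This lowers the sum of the squared row weights. When no such move remains, every row has weight at most $k$.

A row of weight less than $k\le n/2$ has more zeros than ones. Hence one of its zeros can be changed to a one without creating a repeated column. Repeating this proves (a). ∎

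## 3. Full Recovery Minimum

For $q\ge3$, we show that two explicitly located inequalities in Lemma 2.1(c) determine $a$, and we solve them approximately. For $q<3$, we estimate $N(m)$ directly.

### 3.1. Fundamental Results

**Lemma 3.1.** *Let $\mu$ be the mean weight of the ball of radius $r$ in $\{0,1\}^m$. Then:*

* *(a) $\mu\le rm/(m+1)$;*
* *(b) $(m-2\mu)V_r(m)=m\binom{m-1}r$;*
* *(c) $(r-\mu)(m+1-2\mu)\le r$.*

*Proof.* The total weight of the ball is $mV_{r-1}(m-1)$. Part (a) follows from (1) and the identity $\binom m{j-1}=\frac j{m+1}\binom{m+1}j$. Part (b) follows from $V_r(m)=V_r(m-1)+V_{r-1}(m-1)$.

For (c), let $J$ be the weight of a uniform point of the ball. The identity $(m-j)\binom mj=(j+1)\binom m{j+1}$ gives $\mathbb E[(m-J)(r-J)]=\mathbb E[J(r+1-J)]$. Equivalently,
$$\mathbb E[(r-J)(m+1-2J)]=r .$$
The expression inside the expectation is convex in $J$, so Jensen's inequality gives (c). ∎

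Part (c) is a discrete analogue of Birnbaum's inequality for Mills' ratio [8]. We first use it to discard the inequalities of high degree.

**Lemma 3.2.** *Let $q\ge3$, and let $m,r$ be positive integers with $n\le\binom{qr-2}r$. If $g_{r-1}(m)\ge0$, then $g_s(m)\ge0$ for all $s\ge r$.*

*Proof.* By (3), it suffices to show that $V_r(m)\ge n$. Suppose not, and let $\mu$ be as in Lemma 3.1. Then
$$n(r-pm)\le T_{r-1}(m)=(r-\mu)V_r(m)<(r-\mu)n,$$
so $\mu<pm$.

We claim that $m>qr-3$. This is clear if $r\le pm$. Otherwise Lemma 3.1(c) gives $(r-pm)(m(1-2p)+1)<r$, which simplifies to $qr-m<1/(1-2p)\le3$.

Now (1) yields $V_r(m)\ge\binom{m+1}r>\binom{qr-2}r\ge n$, a contradiction. ∎

For $q\ge3$, define
$$t_0=pm_0+\frac p{2H}\ln\frac{2(1+pm_0)}3,\qquad \sigma=\max\{1,\lfloor t_0\rfloor\}.\tag{5}$$

**Proposition 3.3.** *If $q\ge3$, then $g_\sigma(q\sigma-1)\le0$ and $n\le\binom{q(\sigma+2)-2}{\sigma+2}$.*

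*Proof.* See the Appendix. ∎

For $\tau\ge0$, let $\beta(\tau)=(\sqrt{\tau^2+4}-\tau)/2=\exp(-\operatorname{arsinh}(\tau/2))$. This function is decreasing and log-convex.

**Proposition 3.4.** *Let $2\le q\le3$, let $m\ge1$ be an integer, and put $\tau=(1-2p)\sqrt m$. Then*
$$\min\{e^{-2H},\ 0.55\,\beta(\tau)\}\ \le\ N(m)e^{-mH}\ \le\ \frac1{\max\{1,\ \tau\sqrt{2/3}\}}.$$

*Proof.* See the Appendix. ∎

### 3.2. Full Characterization

We begin with an exact expression for the minimum.

**Lemma 3.5.** *Let $q\ge3$, and let $\xi$ be the largest real root of $g_\sigma g_{\sigma+1}$. Then $q\sigma-1\le\xi<q(\sigma+2)$ and $a=\lceil\xi\rceil$.*

*Proof.* Both polynomials increase on $[q\sigma-2,\infty)$. The bounds on $\xi$ follow from Proposition 3.3 and from $g_s(q(s+1))>0$. At the positive integer $\lceil\xi\rceil-1$, one of the two polynomials is negative. Hence $a\ge\lceil\xi\rceil$.

Let $m=\lceil\xi\rceil$. Then $g_\sigma(m)\ge0$ and $g_{\sigma+1}(m)\ge0$. By Proposition 3.3 and Lemma 3.2 with $r=\sigma+2$, we have $g_s(m)\ge0$ for all $s\ge\sigma$.

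If $V_\sigma(m)\le n$, then (3) gives $g_0(m)\ge\dots\ge g_\sigma(m)\ge0$, so Lemma 2.1(c) holds. If $V_\sigma(m)>n$, take the uniform distribution on the ball of radius $\sigma$. Since $m+1\ge q\sigma$, its mean weight is at most $pm$ by Lemma 3.1(a), so Lemma 2.1(b) holds. In both cases $a\le m$. ∎

**Definition 3.6.** If $2k\le n<3k$, let
$$F=m_0+\frac1{2H}\ln\max\Big\{1,\ \tfrac23(1-2p)^2m_0\Big\}.$$
If $n\ge3k$, put, for $s\ge1$,
$$b_s=q(s+1),\qquad w_s=\Big(q-\frac12\Big)(s+1)+3,\qquad X_s=b_s-w_s+w_s\,u_s\!\left(\frac1{kw_s}\binom{b_s+2}s\right),$$
and, with $\sigma$ as in (5), let
$$F=\max\{X_\sigma,X_{\sigma+1}\}-\tfrac85\varepsilon .$$

Note that $X_1=(2n-2)/(k+1)$. Thus the known formula for large $n$ is the first member of this family.

**Lemma 3.7.** *If $q\ge3$, then $\xi-\frac16\varepsilon<\max\{X_\sigma,X_{\sigma+1}\}\le\xi+\frac85\varepsilon$. Consequently, $F\le\xi<F+2\varepsilon$.*

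*Proof.* Fix $s\in\{\sigma,\sigma+1\}$ and write $b=b_s$. We show that $X_s\le\xi+\frac85\varepsilon$, and that $X_s>\xi-\frac16\varepsilon$ if $g_s(\xi)=0$. If $\xi\ge b$, then $X_s<\xi$ and $g_s(\xi)>0$, so there is nothing to prove. Assume $\xi<b$.

Put
$$w(x)=x+2-\frac{s-1}2,\qquad P(x)=\binom{b+2}s\left(\frac{w(x)}{w_s}\right)^{s}.$$
Then $w(b)=w_s$. On the range $w(x)\ge0$, the function $P(x)-k(b-x)$ is increasing, and $X_s$ is its unique zero.

Write $y=\xi+2$ and $w=w(\xi)$. From $\xi\ge q\sigma-1$ we get
$$y\ge q(s-1)+1,\qquad w\ge\Big(q-\frac12\Big)(s-1)+1,\qquad w_s-w=b-\xi\le2q+1\le\frac{4w}s.\tag{6}$$
For $s\ge2$, the last inequality follows from the second one. For $s=1$, it follows from $w\ge q+1$.

*Comparison with $\binom ys$.* Let $d_j=j-(s-1)/2$ for $0\le j<s$. These numbers are symmetric about $0$, so $s!\binom ys=w^s\prod_j(1-d_j^2/w^2)^{1/2}$. The same identity holds with $b+2$ and $w_s$ in place of $y$ and $w$. Therefore
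$$\binom ys=P(\xi)e^{-s\Delta},\qquad \Delta=\frac1{2s}\sum_j\ln\frac{1-d_j^2/w_s^2}{1-d_j^2/w^2}\ \ge0.\tag{7}$$
We have $\sum_jd_j^2=s(s^2-1)/12$ and $w^{-2}-w_s^{-2}\le2(w_s-w)/(w^2w_s)$. By (6), we also have $|d_j|/w\le1/(2q-1)$ and $ww_s\ge(q-\frac12)^2(s^2-1)$. Using $\ln(1+x)\le x$, we obtain
$$w\Delta\le\frac{s^2-1}{12}\cdot\frac{w_s-w}{ww_s}\cdot\frac1{1-(2q-1)^{-2}}\le\frac{2q+1}{12q(q-1)}\le\frac\varepsilon6.$$

*Lower bound on $X_s$.* Suppose $X_s\le\xi-\varepsilon/6$. Then $0<w(X_s)\le w(1-\Delta)\le we^{-\Delta}$. By (2) and (7),
$$T_s(\xi)\ge\binom ys\ge P(X_s)=k(b-X_s)>k(b-\xi).$$
This says that $g_s(\xi)>0$, which proves the lower bound.

*Upper bound on $X_s$.* By (6), $\binom y{j-1}\le z\binom yj$ for $j\le s-1$. Hence (2) gives
$$T_s(\xi)\le\binom ys+\eta\binom y{s-1},\qquad \eta=\sum_{i\ge1}(i+1)z^{2i-1}=\frac{z(2-z^2)}{(1-z^2)^2}.$$
Again by (6),
$$\binom y{s-1}=\frac s{y-s+1}\binom ys\le\Big(1+\frac z2\Big)\frac sw\binom ys .$$
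The inequality $\eta(1+z/2)\le2\varepsilon$ simplifies to $1-z-\frac32z^2\ge0$, which holds because $z\le\frac12$. Put $c=\frac85\varepsilon$ and $\lambda=cs/w$. Since $g_s(\xi)\ge0$, these estimates and (7) give
$$k(b-\xi)\le T_s(\xi)\le P(\xi)\big(1+\tfrac54\lambda\big)\le P(\xi)(1+\lambda)\big(1+\tfrac14\lambda\big).$$
By (6), $c\ge(b-\xi)\lambda/4$. Using Bernoulli's inequality in the last step, we get
$$k(b-\xi-c)\le\frac{k(b-\xi)}{1+\lambda/4}\le P(\xi)(1+\lambda)\le P(\xi+c).$$
Thus $X_s\le\xi+c$. ∎

We can now state the main result.

**Theorem 3.8.** *Let $n\ge2k$, let $F$ be as in Definition 3.6, and put $A=\lceil F\rceil$.*

* *(a) We have $A\le a_{\rm I}(n,k)\le A+2$. Thus $A+1$ is within one sample of the minimum.*
* *(b) If $n\ge3k$, then $a_{\rm I}(n,k)\le\lceil F+2k/(n-2k)\rceil$. In particular, $a_{\rm I}(n,k)\in\{A,A+1\}$ when $n\ge4k$.*
* *(c) Let $\chi(m)=1$ if $\sum_{r\ge0}(n-V_r(m))_+>km$, and $\chi(m)=0$ otherwise. Then*
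$$a_{\rm I}(n,k)=A+\chi(A)+\chi(A+1),$$
*and the last term vanishes when $n\ge4k$.*
* *(d) For each $k\ge2$, we have $a_{\rm I}(n,k)=A$ for all but $O(k\log^2k)$ integers $n$ with $2k\le n<\binom{k+1}2$.*

*Proof.* For $q\ge3$, parts (a) and (b) follow from Lemmas 3.5 and 3.7, since $\varepsilon\le1$.

Let $q<3$. Put $v=\max\{1,(1-2p)\sqrt{2m_0/3}\}$, so that $e^{FH}=nv$. By Lemma 2.1 and Proposition 3.4, $n\le N(a)\le e^{aH}$, so $a\ge m_0$. The same proposition then gives $n\le e^{aH}/v$, that is, $a\ge F$.

Next let $m=A+2$ and $x=F+2\le m$. We must show that $N(m)\ge n$. This is clear if $N(m)\ge e^{(m-2)H}$. Otherwise Proposition 3.4 gives
$$N(m)\ge0.55\,e^{mH}\beta\big((1-2p)\sqrt m\big)\ge0.55\,e^{xH}\beta\big((1-2p)\sqrt x\big).$$
The second inequality holds because the last expression has logarithmic derivative at least $H-\frac1{12}>0$ for $x\ge1$. Since $(1-2p)^2\le\frac19$ and $H>\frac12$,
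$$(1-2p)^2x\le\tfrac32v^2+\tfrac19(2+2\ln v)\le\tfrac{16}9v^2.$$
Also $v\beta(4v/3)\ge\beta(4/3)>0.535$ and $e^{2H}\ge(27/4)^{2/3}>3.57$. Hence $N(m)>0.55\cdot3.57\cdot0.535\,n>n$. This completes (a).

In all cases $F>0$; for $q\ge3$ this follows from $F>\xi-2\ge0$. So (c) follows from (a), (b) and Lemma 2.1.

For (d), discard the $k$ values $n<3k$. Suppose $a\ne A$ and put $m=a-1$. Then $\xi-2\varepsilon<F\le m<\xi$. Also $m<k$, because for $n<\binom{k+1}2$ condition (d) of Lemma 2.1 holds with $k$ samples. Choose $s\in\{\sigma,\sigma+1\}$ with $g_s(\xi)=0$. By (5), $s=O(\log k)$.

We have $T_s(\xi)=k(b_s-\xi)\le k(2q+1)$. By (2) and $\xi\ge q\sigma-1$,
$$\frac{T_s'(\xi)}{T_s(\xi)}\le\frac s{\xi+3-s}\le\frac2q .$$
So $g_s'(\xi)\le6k$. Convexity of $g_s$, together with $\varepsilon\le3/q$ and $m<q(s+1)$, gives
$$0<(s+1)n-km-T_s(m)\le12k\varepsilon\le36k(s+1)/m.$$
Each pair $(m,s)$ therefore accounts for at most $1+36k/m$ values of $n$. Summing over $m<k$ and $s=O(\log k)$ proves (d). ∎

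**Remark 3.9.** In Example 1.1 we have $\sigma=2$, $X_2\approx299.55$ and $X_3=401\,u_3(0.268)-1\approx336.14$. As a check, the sum in Lemma 2.1(d) is $33{,}620{,}588>336k$ for $m=336$, and $33{,}563{,}633\le337k$ for $m=337$.

### 3.3. Asymptotic Bounds on the Minimum

The formula supplies a second term for the entropy bound.

**Corollary 3.10.** *Uniformly for $n\ge2k$,*
$$a_{\rm I}(n,k)=\frac{\ln n+\frac12\ln\big(1+(1-2p)^2p\,m_0\big)}{H}+O(n/k).$$
*In particular, for fixed $p<\frac12$ we have $a_{\rm I}(n,pn)=(\ln n+\frac12\ln\ln n)/h(p)+O_p(1)$.*

*Proof.* For $q<3$, use Theorem 3.8(a). For $q\ge3$, Lemma 3.5 gives $a=qt_0+O(q)$. In each case, the argument of the logarithm in the correction term differs from the stated one by a bounded factor. This changes the value by $O(1/H)=O(q)$. ∎

Theorem 3.8(b) gives $a=\lceil F+o(1)\rceil$ whenever $q\to\infty$. The next theorem reaches the same accuracy for bounded $q$. Let $W$ be the principal branch of the Lambert $W$ function. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\Psi(0)=1$. For $\tau>0$, put $\Psi(\tau)=e^{\tau^2/2}\Phi(t)$, where $t$ is the unique real number with $\varphi(t)=\tau\Phi(t)$.

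We use the identity
$$\binom mj=e^{mH}z^{pm-j}\pi_j,\qquad\text{where } \pi_j=\binom mjp^j(1-p)^{m-j},\tag{8}$$
and Zeng's inequality [9], valid for $m\ge1$, $0<p<1$ and all $j$:
$$\pi_j\le\big(2e\,mp(1-p)\big)^{-1/2}.\tag{9}$$

**Theorem 3.11.** *As $n\to\infty$, we have $a_{\rm I}(n,k)=\lceil F^*+o(1)\rceil$ in each of the following cases.*

*(a) The ratio $q$ stays in a compact subset of $(2,\infty)$, and $F^*=q\rho-(q/\kappa)\,W\big(\kappa R(q\rho)\big)$, where*
$$\kappa=-q\ln(1-p),\qquad R(x)=\frac{\varepsilon(1+\varepsilon)e^{xH}}{n\sqrt{2\pi p(1-p)m_0}},\qquad \rho=\left\lceil\frac1{qH}\ln\frac{\varepsilon e^{\kappa\varepsilon}}{R(0)}\right\rceil .$$

*(b) The ratio $q$ tends to $2$, and $F^*=m_0-H^{-1}\ln\Psi\big((1-2p)\sqrt{m_0}\big)$.*

*Proof.* (a) Let $\theta_0=\rho-pF^*$, so that $\theta_0e^{\kappa\theta_0}=R(q\rho)$. We have $e^{qH}=e^\kappa/z$ and $z=\varepsilon/(1+\varepsilon)$. The choice of $\rho$ therefore gives $\varepsilon\le\theta_0<\varepsilon+1$. Moreover, $R(F^*)=\theta_0z^{\theta_0}$.

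The function $\theta z^\theta$ is log-concave for $\theta>0$ and takes equal values at $\varepsilon$ and $\varepsilon+1$. So its maximum on $\theta_0+\mathbb Z$ is attained at $\theta_0$. It follows that the functions
$$f_r(x)=R(x)z^{px-r}-(r-px)\qquad(r\in\mathbb Z)$$
satisfy $f_r(F^*)\ge0$, with equality for $r=\rho$. They also satisfy $f_r'\ge p$, because $e^Hz^p=1/(1-p)>1$.

Let $m=F^*+O(1)$ and $r=pm+O(1)$ be integers. Then $m\sim m_0$ and $R(m)=\Theta(1)$. Apply (8) and the local limit theorem to the terms $\binom m{r-i}$, using (9) to bound the tails by geometric series. This gives
$$V_r(m)/n=R(m)z^{pm-r}/\varepsilon+o(1),\qquad g_{r-1}(m)/n=f_r(m)+o(1).$$
By the first estimate and (3), $\min_sg_s(m)$ is attained at some $s=pm+O(1)$. Fix $\delta>0$. By the second estimate, this minimum is eventually positive for $m=\lceil F^*+\delta\rceil$ and eventually negative for $m=\lceil F^*-\delta\rceil-1$. Lemma 2.1 completes the proof of (a).

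(b) The function $\Psi$ is continuous and positive on $[0,\infty)$. The expansion of Mills' ratio gives $\tau^2-t^2\to2$ as $\tau\to\infty$, so $\Psi(\tau)\sim e/(\sqrt{2\pi}\,\tau)$. Let $m=F^*+O(1)$ and $\tau=(1-2p)\sqrt m$. Then $m\sim m_0$. It suffices to prove that $N(m)\sim e^{mH}\Psi(\tau)$, since this gives $N(m)/n\sim e^{(m-F^*)H}$.

A ball of mean weight at most $pm$ has size at most $N(m)$. A ball of larger mean weight $\mu$ has size greater than $N(m)$, by (4) and $T_{r-1}(m)=(r-\mu)V_r(m)$. By passing to subsequences, we may assume that $\tau$ converges in $[0,\infty]$.

Suppose the limit is finite. Then $e^{mH}\sim2^me^{-\tau^2/2}$. By the central limit theorem, for fixed $t$ the ball of radius $\lfloor(m+t\sqrt m)/2\rfloor$ has size $(1+o(1))2^m\Phi(t)$ and mean weight
$$\frac m2-\frac{\sqrt m}2\left(\frac{\varphi(t)}{\Phi(t)}+o(1)\right).$$
The claim follows by comparison with $pm=(m-\tau\sqrt m)/2$.

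Suppose instead that $\tau\to\infty$. Then $\varepsilon\to\infty$ and $\varepsilon=p\sqrt m/\tau=o(\sqrt m)$. By (8), (9) and the local limit theorem, for fixed $t$ the ball of radius $\lfloor pm+t\varepsilon\rfloor$ has size $(1+o(1))e^{mH+t}/(\sqrt{2\pi}\,\tau)$ and mean weight $pm+(t-1+o(1))\varepsilon$. Letting $t\to1$ from both sides proves the claim. ∎

## 4. Elementary Formulas

We now ask when the function $u_s$ can be avoided.

**Definition 4.1.** An *exp-log formula* is a finite expression built from real variables and real constants by the four arithmetic operations, the real functions $\exp$ and $\ln$, and case distinctions according to the signs of subexpressions.

This class contains real radicals, maxima, minima, the entropy function, and roundings of bounded quantities. A final rounding makes no difference to part (b) below. Some restriction on nested roundings is necessary, since roundings and exponentiation together express every Kalmár elementary function [10].

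We use two known facts.

* **(F1)** The real exponential field is o-minimal [11]: every subset of $\mathbb R$ definable in it is a finite union of points and intervals. Consequently, every definable function on a half-line is eventually monotone.
* **(F2)** Let $K\subseteq\mathbb R$ be a subfield closed under $\exp$ and under $\ln$ of positive elements. If an exp-log formula in $t$ with constants in $K$ has a finite limit as $t\to\infty$, then the limit lies in $K$.

Fact (F2) holds because the germ of such a formula expands as a logarithmic-exponential series over $K$, whose constant term is the limit [12, 13]; see also [14].

**Theorem 4.2.** *Let $c_0=24^{1/4}/5$.*

*(a) If $n\ge3k$ and $n\le\binom{5q-2}5$, then $a_{\rm I}(n,k)$ is the ceiling of the largest real root of $g_1g_2g_3g_4$. This root is a maximum of expressions in real radicals, and so is given by an exp-log formula. For each $c>c_0$ and all sufficiently large $k$, the hypotheses hold whenever $n\ge ck^{5/4}$.*

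*(b) Let $0<c_1<c_2\le c_0$. There is no exp-log formula $G$ such that $G(n,k)/a_{\rm I}(n,k)\to1$ as $k\to\infty$ through the integer pairs with $c_1k^{5/4}\le n\le c_2k^{5/4}$.*

*Proof.* (a) The polynomials $g_1,\dots,g_4$ increase on $[1,\infty)$. The root $(2n-2)/(k+1)$ of $g_1$ is at least $2$, and is at least the root $(n-1)/k$ of $g_0$. So the formula follows from Lemma 2.1 and from Lemma 3.2 with $r=5$.

By (2), $g_3'>0$ and $g_4''>0$ on all of $\mathbb R$, and $g_4(0)<0$. Thus $g_3$ has one real root, and $g_4$ has two simple real roots and two non-real roots. In these cases the formulas of Cardano and Ferrari need only real radicals.

Finally, as $q\to\infty$,
$$\frac1n\binom{5q-2}5\sim\frac{625\,n^4}{24\,k^5}=\left(\frac n{c_0k^{5/4}}\right)^4,$$
which proves the last assertion.

(b) Suppose that $G$ exists. Let $\psi(c)$ be the unique real root $u$ of
$$u^5+120u-720c=0.\tag{10}$$

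*Step 1: a scaling limit.* Fix a rational $c\in(c_1,c_2)$. Take $k=t^4$ and $n=ct^5$, where $t\to\infty$ through multiples of the denominator of $c$. If $m\sim ut$ with $u>0$ fixed, then
$$t^{-5}\Big(km-\sum_{r\ge0}(n-V_r(m))_+\Big)\longrightarrow u-5c-\Big(c-\frac{u^5}{120}\Big)_+ .$$
The limit is strictly increasing in $u$. Since $c<c_0$, we have $(5c)^5/120<c$, so the positive part is nonzero at the zero of the limit. That zero is therefore $\psi(c)$. By Lemma 2.1, $a/t\to\psi(c)$.

*Step 2: $\psi$ is locally elementary.* By (F1), for each such $c$ the function $G(ct^5,t^4)/t$ is defined for all large real $t$ and tends to $\psi(c)$. The set of real $c$ with this property is definable and infinite, so it contains an interval $I$.

By (F2), for every $c\in I$ the number $\psi(c)$ is obtained from $c$, the rationals and the constants of $G$ by arithmetic operations, $\exp$ and $\ln$. There are only countably many such expressions. So one expression $f$ satisfies $f(c)=\psi(c)$ on an uncountable set. Choose a point $c_*$ of this set that is also an accumulation point of it. The function $\psi$ and all subexpressions of $f$ are analytic near $c_*$. Hence $f=\psi$ near $c_*$.

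*Step 3: a Galois obstruction.* This step is the classical argument of Liouville and Ritt; see [15]. By Step 2, there is a tower
$$\mathbb C(c)=K_0\subseteq K_1\subseteq\dots\subseteq K_l$$
of differential fields of meromorphic germs at $c_*$, with $\psi\in K_l$. Each step adjoins an element $\zeta$ with $\zeta'\in K_i$ or $\zeta'/\zeta\in K_i$. If $\zeta$ is algebraic of degree $d$ over $K_i$, then taking its trace or its norm shows that $\zeta\in K_i$ or $\zeta^d\in K_i$, respectively. Every step is therefore purely transcendental or cyclic.

The polynomial $u^5+120u$ has four simple critical points. They satisfy $u^4=-24$, and their critical values $96u$ are distinct. So the Galois group of (10) over $K_0$, which is its monodromy group, is transitive and generated by transpositions. Hence it is $S_5$.

Each step of the tower replaces the Galois group by a normal subgroup with cyclic quotient. Since $A_5$ is perfect, the group over $K_l$ still contains $A_5$. Thus (10) is irreducible over $K_l$, which contradicts $\psi\in K_l$. ∎

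## 5. Conclusion

The search in the characterization of [1] can be replaced by an explicit formula and at most two inequality checks. For large $k$, the ceiling of that formula is already exact for almost every $n$ in the intermediate regime. Radicals suffice above the threshold $n\sim c_0k^{5/4}$, and no exp-log formula remains asymptotically correct on a range that extends a constant factor below it.

Two questions remain. Our non-asymptotic bounds allow three candidates when $2k\le n<4k$, and we do not know a proof that reduces this to two for every $n$. It would also be interesting to reach bounded additive error when the samples have different prescribed sizes, or when some samples are erased.

## Appendix

We use Stirling's formula $\Gamma(x+1)=\sqrt{2\pi x}\,(x/e)^xe^{\omega(x)}$ for $x>0$, where $\omega$ is decreasing and $0<\omega(x)<1/(12x)$. We also use the fact that $(1+1/x)^{x+1/2}$ decreases to $e$ on $(0,\infty)$.

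**Proof of Proposition 3.3.** Put
$$L=qH\ge\ln\frac{27}4,\qquad \nu=1+pm_0,\qquad B(x)=\frac{e^{Lx}}{\sqrt{2\pi(1-p)x}}.$$
The function $B$ increases on $[1,\infty)$. For $q\ge3$ and integers $s\ge1$, Stirling's formula gives
$$e^{-1/(8s)}B(s)\le\binom{qs}s\le B(s).$$
By (5),
$$e^{Lt_0}=n\sqrt{2\nu/3},\qquad t_0+1=\nu+\frac1{2L}\ln\frac{2\nu}3 .$$
In particular, $t_0>0$.

*First inequality.* If $\sigma=1$, then $g_1(q-1)=q+1-n-k\le0$. Let $\sigma\ge2$. Then $\nu\le\max\{\frac32,t_0+1\}\le\frac32t_0$, so
$$\binom{q\sigma}\sigma\le B(t_0)\le\frac n{\sqrt{4\pi/3}}<\frac n2.$$
For $y=q\sigma+1$ and $j\le\sigma$, we have $\binom y{j-1}\le z\binom yj$. Also $\binom y\sigma\le\binom{q\sigma}\sigma/(1-p)$. By (2),
$$T_\sigma(q\sigma-1)\le\frac1{(1-z^2)^2}\binom y\sigma\le\frac{16}9\cdot\frac n{2(1-p)}\le n(1+p)=k(q+1).$$
This is the inequality $g_\sigma(q\sigma-1)\le0$.

*Second inequality.* Let $r=\sigma+2$, so that $r\ge3$ and $r>t_0+1$. From $\ln x\le x/e$ we get $t_0+1\le\nu(1+\frac1{3eL})<1.07\nu$. Also
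$$\frac{e^L}{\sqrt{1-p}}=q\Big(1+\frac1{q-1}\Big)^{q-1/2}>3e .$$
Therefore
$$\binom{qr}r\ge e^{-1/24}B(t_0+1)\ge e^{-1/24}\frac{3e\,n}{\sqrt{3.21\,\pi}}>\frac{12}5n .$$
Finally,
$$\binom{qr-2}r=(1-p)\Big(1-\frac r{qr-1}\Big)\binom{qr}r\ge\frac23\cdot\frac58\binom{qr}r>n.\qquad∎$$

**Proof of Proposition 3.4.** *Upper bound.* A distribution with point masses at most $1/N$ has entropy at least $\ln N$. If its mean weight is at most $pm$, then its entropy is at most $mH$, by subadditivity and concavity. So $N(m)\le e^{mH}$.

Now let $p<\frac12$. Choose the integer $r$ with $\theta=r-pm\in[\varepsilon,\varepsilon+1)$. By (4) and (8),
$$N(m)\le\frac1\theta\sum_{i\ge1}i\binom m{r-i}\le e^{mH}\,\frac{z^{-\theta}}\theta\cdot\frac z{(1-z)^2}\cdot\max_j\pi_j .$$
The convex function $z^{-\theta}/\theta$ takes equal values at $\varepsilon$ and $\varepsilon+1$, so here it is at most $z^{-\varepsilon}/\varepsilon$. Using (9), the identity $(1-z)\sqrt{p(1-p)}=(1-2p)\sqrt z$, and $\varepsilon\ge1$, we get
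$$N(m)e^{-mH}\le\frac{(1+1/\varepsilon)^{\varepsilon+1/2}}{\sqrt{2e}\,\tau}\le\frac{2^{3/2}}{\sqrt{2e}\,\tau}<\frac{\sqrt{3/2}}\tau .$$

*Lower bound: two easy cases.* The product Bernoulli($p$) distribution shows that $N(m)\ge(1-p)^{-m}=e^{mH}z^{pm}$. On $[\frac13,\frac12]$ the function $p\ln\frac{1-p}p$ decreases, so $z^{-p}\le2^{1/3}$. Since $2^{5/3}<e^{2H}$, this settles $m\le5$.

Let $m\ge6$ and $r=\lfloor pm\rfloor\ge2$. If $r+1>m/2$, then the ball of radius $r$ gives $N(m)\ge2^{m-1}\ge e^{(m-2)H}$. So we may assume $r+1\le m/2$.

*Lower bound: integer means.* For an integer $1\le j\le m/2$, put $M_j=V_j(m)+V_{j-1}(m)=V_j(m+1)$. For $|i|\le j$, spread mass $\binom m{j-|i|}/M_j$ uniformly over the vectors of weight $j+i$. This defines a probability distribution with mean weight $j$. Its point masses are at most $1/M_j$, because $\binom m{j-|i|}\le\binom m{j+i}$.

Let $d=m-2j$ and $D=(m+1)\binom mj/M_j$. Apply Lemma 3.1 to the ball of radius $j$ in dimension $m+1$. Part (b) says that $D=m+1-2\mu$, and part (c) then becomes $D(D-d)\le m+1$. Solving this inequality for $D$ gives
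$$M_j\ge\binom mj\sqrt{m+1}\;\beta\Big(\frac d{\sqrt{m+1}}\Big).$$
Put $\alpha=1/j+1/(m-j)\in[4/m,2]$. The function $\sqrt\alpha\,e^{-\alpha/12}$ increases on this interval, so Stirling's formula gives
$$\binom mje^{-mh(j/m)}\ge\sqrt{\frac\alpha{2\pi}}\,e^{-\alpha/12}\ge\sqrt{\frac2{\pi m}}\,e^{-1/(3m)}\ge\sqrt{\frac2{\pi(m+1)}} .$$
Therefore
$$M_j\ge\sqrt{2/\pi}\;e^{mh(j/m)}\,\beta\Big(\frac{m-2j}{\sqrt m}\Big).\tag{11}$$

*Lower bound: interpolation.* Let $J$ be the random variable with values in $\{r,r+1\}$ and mean $pm$. Mixing the two corresponding distributions gives $1/N(m)\le\mathbb E[1/M_J]$. Since $m\le3r+2$ and $r\ge2$,
$$1\le\frac{M_{r+1}}{M_r}\le1+\frac{m+1-r}{r+1}=\frac{m+2}{r+1}\le\frac{10}3 .$$
Hoeffding's lemma [16] states that $\ln\mathbb Ee^Y\le\mathbb EY+\ell^2/8$ whenever $Y$ takes values in an interval of length $\ell$. With $Y=-\ln M_J$, it gives
$$\ln N(m)\ge\mathbb E\ln M_J-\tfrac18\ln^2\tfrac{10}3 .$$
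Relative entropy is at most the $\chi^2$-divergence, so
$$\mathbb E[mh(J/m)]\ge mH-\frac{\operatorname{Var}J}{mp(1-p)}\ge mH-\frac3{16}.$$
Log-convexity of $\beta$ gives $\mathbb E\ln\beta((m-2J)/\sqrt m)\ge\ln\beta(\tau)$. Combining these estimates with (11), we obtain
$$N(m)e^{-mH}\ge\sqrt{2/\pi}\,\exp\Big(-\frac3{16}-\frac18\ln^2\frac{10}3\Big)\beta(\tau)>0.55\,\beta(\tau).\qquad∎$$
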